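# DNF formulas are testable with relative error using nearly linearly many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pires, Pitassi and Servedio recently showed that $s$-term DNF formulas can be tested in the relative-error model with $\mathrm{poly}(s,1/\varepsilon)$ queries, for a polynomial of large degree. We give a tester that makes $\tilde O(s/\varepsilon^8)$ queries. The dependence on $s$ matches the best known bound in the standard model, and it is optimal up to logarithmic factors.

The tester never finds most of the formula. It partitions the satisfying assignments implicitly and examines only $\tilde O(1/\varepsilon^2)$ random parts. Each of those parts is learned by a random walk that turns a sample into one whose relevant bits are known.

## 1 Introduction

A property tester decides, from a few queries, whether a function $f:\{0,1\}^n\to\{0,1\}$ belongs to a given class or is far from it. In the standard model, distance is the fraction of the cube on which two functions disagree. Every sparse function is then close to the constant $0$, so the model says nothing about, for example, a DNF whose terms are all wide.

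The *relative-error* model of [CDH+25] addresses this by using the distance
$$\mathrm{rd}(f,g)=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|}.$$
The tester has a membership oracle $\mathrm{MQ}(f)$ and an oracle $\mathrm{SAMP}(f)$ that returns uniform satisfying assignments. A call to either counts as a query. An $\varepsilon$-relative-error tester must accept members of the class, and reject functions at relative distance at least $\varepsilon$ from all members, each with probability at least $2/3$.

### 1.1 Our Main Result: A Nearly Linear Tester

Chen, Pires, Pitassi and Servedio [CPPS26] proved that $s$-term DNFs are testable in this model with $\mathrm{poly}(s,1/\varepsilon)$ queries. They did not optimize the polynomial. With their parameters, the pool-merging phase alone makes at least $(s/\varepsilon)^{110}$ queries. Their approach also compares each sample with each of up to $s$ pools, which is quadratic in $s$ however the parameters are set. We prove the following.

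**Theorem 1.1.** *For all $s\ge1$ and $0<\varepsilon\le1/2$, the class of $s$-term DNFs over $\{0,1\}^n$ has an $\varepsilon$-relative-error tester that makes $\tilde O(s/\varepsilon^8)$ queries.*

Here $\tilde O$ hides powers of $\log(s/\varepsilon)$, and the bound does not depend on $n$. As in [CPPS26], the tester is adaptive, has two-sided error, and uses exhaustive search between queries. We do not claim that the exponent of $1/\varepsilon$ is optimal. The exponent of $s$ is: Appendix A combines two known constructions to show that $\Omega(s)$ queries are needed for a constant $\varepsilon>0$.

### 1.2 Background and Related Work

**Standard-model testing.** Diakonikolas et al. [DLM+07] tested DNFs by *implicit learning*, that is, learning up to the names of the variables. After an improvement in [CGM11], Bshouty [Bsh20] obtained $\tilde O(s/\varepsilon)$ queries. See [BH26] for bounded-width DNFs and very small $\varepsilon$. The general DNF testers discard wide terms, which a relative-error tester cannot do.

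**Relative-error testing.** Testers are known for conjunctions and decision lists [CPPS25a], and for juntas and their subclasses [CPPS25b]. Halfspaces are studied in [CDH+26]. To our knowledge, [CPPS26] gives the only previous DNF tester with complexity independent of $n$. We take several ideas from that paper:

- grouping similar terms into DNFs with a common conjunction factored out;
- the observation behind Lemma 4.1;
- the outline of the learner, apart from its Phase 3;
- checking the common conjunction with the tester of [CPPS25a].

**Local clustering.** Our partition is a variant of the Pivot algorithm [ACN08], evaluated recursively as in [NO08, YYI09]. The cancellation in Lemma 6.1 adapts the supermartingale argument of Dalirrooyfard, Makarychev and Mitrović [DMM24]. Giving later centers smaller radii comes from low-diameter decompositions [BGK+14, MPX13].

## 2 Technical Overview

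### 2.1 High-level ideas

We split $f^{-1}(1)$ into pieces. If $f$ is an $s$-term DNF, most pieces are *clusters*: approximate unions of terms that differ from each other in $\tilde O(1/\varepsilon^2)$ literals. Different clusters use different terms. The tester picks a few pieces with probability proportional to their mass, finds how many terms each one needs, and extrapolates.

### 2.2 Finding clusters

Section 4 shows how to estimate a distance between the terms satisfied by two samples. We use this estimate to carve out balls of slowly shrinking radius around random samples. This occasionally separates similar terms, and the rest of the algorithm tolerates the resulting error. In return, testing whether a random sample lies in a given piece takes only polylogarithmically many distance estimates on average, although there may be $s$ pieces.

### 2.3 Testing clusters

A cluster of $r$ terms can be learned implicitly from about $r$ samples (suppressing factors $\mathrm{poly}(\log s,1/\varepsilon)$). It can have about $r$ relevant variables, however, so reading all of them in every sample would cost $r^2$.

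Instead we run a Metropolis chain from each sample. A step overwrites a small fraction of the variables with known random values, and it is undone if $f$ becomes $0$. The chain preserves the uniform distribution on $f^{-1}(1)$, rarely leaves the cluster, and quickly leaves only a few variables to be read.

## 3 Preliminaries

### 3.1 Notation and parameters

We identify a function with its set of satisfying assignments. Let $F=f^{-1}(1)\neq\emptyset$, and let $\mu$ be the uniform measure on $F$. For a set $A$, $x\sim A$ denotes a uniform element.

A term is also a set of literals. For terms, $|T|$, $T\setminus T'$ and $d(T,T')=|T\triangle T'|$ always refer to literals. We write $\mathrm{Cube}(x,w)$ for the set of $z$ with $z_i\in\{x_i,w_i\}$ for all $i$.

Fix a large constant $C_0$, and put
$$L=\lceil C_0\log_2(s/\varepsilon)\rceil,\quad \eta=\varepsilon/L^5,\quad k=\lceil L^4/\eta^2\rceil,\quad \gamma=L\sqrt k,\quad M=\lceil s/\eta^2\rceil .$$
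Then $9L^2\le\gamma\le k/8$. We may assume that $\varepsilon$ is below a small constant, so that $L\le s/\varepsilon$.

A quantity is *negligible* if it is at most $(s/\varepsilon)^{O(1)}2^{-\Omega(L)}$, with constants independent of $C_0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We freely take union bounds over $(s/\varepsilon)^{O(1)}$ such events.

### 3.2 Basic tools

If $\mathrm{rd}(A,B)\le\theta\le1/2$, then $\mathrm{rd}(B,A)\le2\theta$, and the uniform distributions on $A$ and $B$ have total variation distance $O(\theta)$. Also $\mathrm{rd}(A,D)\le\theta+(1+\theta)\mathrm{rd}(B,D)$. We use these facts without comment.

**Fact 3.1.** *Let $\emptyset\ne A\subseteq X\times Y$, let $A_y=\{x:(x,y)\in A\}$, and let $\zeta=\Pr_{(x,y)\sim A,\,y'\sim Y}[(x,y')\notin A]$. Then $\mathbf E_{y\sim Y}\,\mathrm{rd}(A,A_y\times Y)=2\zeta$.*

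*Proof.* A row $\{x\}\times Y$ in which $A$ has density $p$ contributes $p(1-p)|Y|$ to $\zeta|A|$, and twice as much to the expected symmetric difference. ∎

We use four published results.

1. **Edge isoperimetry** [Har64]. On average, a point of $F$ has at most $\log_2|F|$ Hamming neighbors in $F$.
2. **Occupancy** [DR98]. If balls are thrown independently, with arbitrary distributions, the number of nonempty bins among $k$ given bins deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/k}$.
3. **Literal testing** [PRS02]. With $O(L)$ queries one can accept every literal, and reject every function that is $1/10$-far from all literals under the uniform distribution, both w.o.p.
4. **Conjunction testing** [CPPS25a, Theorem 1]. ConjTest makes $O(1/\theta)$ oracle calls and, after constant repetition, rejects with probability at least $0.9$ any function at relative distance at least $\theta$ from all conjunctions. It is non-adaptive and accepts exactly when all its membership queries return $1$. If its samples are independent and uniform in a subcube, each query is uniform in that subcube. The last two properties can be read off the algorithm; see [CPPS26, Appendix C].

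## 4 Distances between the terms of a DNF

In the lemmas of this section, $f$ is an $s$-term DNF with a fixed representation. For $x\in F$, let $T_x$ be the first term that $x$ satisfies.

### 4.1 Typical assignments

A term $T$ of $f$ is *close to $x$* if $d(T,T_x)\le9L$. A point $x\in F$ is *typical* if it violates at least $L$ literals of every term that is not close to it.

**Lemma 4.1.** *A point $x\sim\mu$ is typical w.o.p. If $x$ is typical and $w\sim\{0,1\}^n$, then w.o.p. every term that meets $\mathrm{Cube}(x,w)$ is close to $x$.*

*Proof.* The terms whose width exceeds the minimum by more than $L$ have total measure at most $s2^{-L}$. For any other term $T'$ and any $T$, we have $d(T,T')\le2|T\setminus T'|+L$. So $d(T,T')>9L$ implies $|T\setminus T'|>4L$. A uniform point of $T'$ violates each of these literals independently with probability at least $1/2$, and hence violates at least $L$ of them w.o.p. Since
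$$\Pr_{x\sim\mu}[T_x=T',\ x\in\mathcal E]\le\Pr_{x\sim T'}[x\in\mathcal E]\qquad\text{for every set }\mathcal E,\tag{1}$$
a union bound over $T,T'$ gives the first claim.

For the second, a term meets the cube only if $w$ satisfies all its literals that $x$ violates. For a term that is not close, this has probability at most $2^{-L}$. ∎

Let $\mathrm{sens}(x)$ be the set of coordinates whose flip takes $x$ out of $F$. These are all variables of $T_x$.

**Lemma 4.2.** $\mathbf E_{x\sim\mu}\big[|T_x|-|\mathrm{sens}(x)|\big]\le\log_2s$.

*Proof.* Edge isoperimetry gives $n-\mathbf E|\mathrm{sens}(x)|\le\log_2|F|$. Also $\mathbf E\big[|F|2^{|T_x|-n}\big]=\sum_{x\in F}2^{|T_x|-n}\le s$, so Jensen's inequality gives $\log_2|F|+\mathbf E|T_x|-n\le\log_2s$. Add the two bounds. ∎

### 4.2 Sweeps

The definitions of sweeps and of $\delta$ below apply to every $f$.

Given disjoint subsets of $[n]$, called units, a *random $t$-schedule* gives each unit an independent uniform label in $[2t]$. For $b\le t$, the block $S_b$ is the union of the units labeled $b$. Labels above $t$ are not used.

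A *sweep from $x\in F$ toward $y$* starts at $x$. For $b=1,\dots,t$, it overwrites the coordinates $S_b$ of the current point by those of $y$, and queries $f$. If the answer is $1$, the block is *accepted*. Otherwise it is *rejected*, and the change is undone.

Draw one random $k$-schedule whose units are the single coordinates. Using this schedule, let $\delta(x,y)$ be the total number of rejections in the sweeps from $x$ toward $y$ and from $y$ toward $x$. Once the schedule is fixed, $\delta$ is a symmetric deterministic function on $F\times F$ that costs $2k$ queries to evaluate.

For terms $T,T'$ and a literal $\ell\in T\setminus T'$, let $q_\ell=1$ if $\bar\ell\in T'$, and $q_\ell=1/2$ otherwise. Define
$$\Delta_0(T,T')=k\Big(1-\prod_{\ell\in T\setminus T'}\big(1-\tfrac{q_\ell}{2k}\big)\Big),\qquad \Delta(T,T')=\Delta_0(T,T')+\Delta_0(T',T).$$
Each variable contributes at most one factor to each product, and the factors lie in $[1-\frac1{2k},1-\frac1{4k}]$. Hence $\Delta(T,T)=0$, and
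$$|\Delta(T,T'')-\Delta(T',T'')|\le d(T,T'),\qquad \Delta(T,T')\le k/2\ \Rightarrow\ d(T,T')\le6k.\tag{2}$$

**Lemma 4.3.** *For independent $x,y\sim\mu$ and a random schedule, w.o.p. $|\delta(x,y)-\Delta(T_x,T_y)|\le\gamma$.*

*Proof.* Consider the sweep from $x$ toward $y$. Call a block *hit* if it contains a variable on which $y$ violates $T_x$. If $y$ is uniform in a term $T'$, the number of hit blocks has mean $\Delta_0(T_x,T')$. By the occupancy bound and (1), the number of hit blocks is $\Delta_0(T_x,T_y)\pm\sqrt{kL}$ w.o.p.

We may assume that $x$ is typical. Each coordinate lies in no block with probability $1/2$, independently. So w.o.p. every term satisfied during the sweep is close to $x$. The final point then violates at most $9L$ literals of $T_x$. Hence at most $9L$ hit blocks are accepted.

Now suppose that $S_b$ is rejected but not hit, and let $z$ be the current point. Then $S_b$ contains a variable of $T_z\setminus T_x$. Given the earlier blocks, each coordinate lies in $S_b$ with probability at most $1/k$. So whenever $T_z$ is close to $x$, this event has conditional probability at most $9L/k$. By a Chernoff bound, w.o.p. it happens at most $18L$ times.

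Adding the two sweeps, the error is at most $2(\sqrt{kL}+18L)\le\gamma$. ∎

### 4.3 Clusters

**Definition 4.4.** A set $P\subseteq F$ with $\mu(P)\ge\eta/(2s)$ is an *$(r,\alpha)$-cluster* if there are a term $T^*$ and a family $\mathcal G$ of at most $r$ terms of $f$, with union $G$, such that:

1. $\mathrm{rd}(P,G)\le\alpha$.
2. $d(T,T^*)\le6k$ for all $T\in\mathcal G$, and $d(T_x,T^*)\le6k$ for all but a negligible fraction of $x\in P$.
3. All but an $\alpha$ fraction of the points $x\in P$ are *safe*. This means that $|T_x|-|\mathrm{sens}(x)|\le k$, and that $\mathcal G$ contains every term $T$ of $f$ with $d(T,T_x)\le\gamma$.

The accuracy $\alpha$ will range over $\mathcal A=\{\eta,2\eta,4\eta,\dots\}\cap[0,L^{-4}]$.

## 5 Main algorithm and its analysis

We state the guarantees of the two components and deduce Theorem 1.1 from them. Theorem 5.2 is proved in Section 6, and Theorem 5.1 in Sections 7–9.

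### 5.1 Testing a single cluster

**Theorem 5.1.** *Let $\emptyset\ne P\subseteq F$, $1\le r\le4s/\eta$ and $\alpha\in\mathcal A$. The procedure Test-Cluster$(P,r,\alpha)$ uses $\tilde O(rk/\eta)$ uniform samples from $P$, $\tilde O(1/\eta)$ membership tests for $P$, and $\tilde O(sk^2/\eta^2)$ calls to $\mathrm{MQ}(f)$.*

1. *If $f$ is an $s$-term DNF and $P$ is an $(r,\alpha)$-cluster, it accepts w.o.p.*
2. *For every $f$, if $\mathrm{rd}(P,g)>L^3\alpha$ for all $r$-term DNFs $g$, it rejects w.o.p.*

### 5.2 The procedure Partition

**Theorem 5.2.** *For every $f$, the procedure Partition draws $M$ samples and implicitly defines disjoint, possibly empty pieces $Q_1,\dots,Q_M\subseteq F$. Write $\mu_j=\mu(Q_j)$. With probability at least $0.9$, both of the following hold.*

1. *The piece containing $x\sim\mu$, if any, can be found with $O(kM)$ expected queries. Each nonempty $Q_j$ has an exact membership test that makes $O(kM/\eta)$ queries in the worst case, and $O(k\kappa_j)$ on average over $\mu$. Here $\kappa_j\ge1$ and $\sum_j\mu_j\kappa_j=O(L^2)$.*
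2. *If $f$ is an $s$-term DNF, there is a set $I$ such that each $Q_j$, $j\in I$, is an $(r_j,\alpha_j)$-cluster with $\alpha_j\in\mathcal A$ and $1\le r_j\le2s\mu_j/\eta$, and*
$$\sum_{j\in I}r_j\le s,\qquad\sum_{j\in I}\alpha_j\mu_j=O(\eta),\qquad\sum_{j\in I}\mu_j=1-O(L^4\eta).$$

### 5.3 Proof of Theorem 1.1 assuming Theorems 5.1 and 5.2

The tester uses a price $\tau$ per term to trade size against error.

> **Test-DNF**
>
> Run Partition. Then perform $\lceil L/\varepsilon^2\rceil$ independent rounds:
>
> 1. Draw $x\sim\mu$ and find its piece $Q_j$. If there is none, go to step 4.
> 2. Let $\hat\mu$ be the fraction of $\lceil Ls/\eta^3\rceil$ fresh samples that lie in $Q_j$. Put $\bar r=\lfloor4s\hat\mu/\eta\rfloor$.
> 3. If $\bar r\ge1$, then for each $\alpha\in\mathcal A$ with $\alpha\hat\mu\le L\eta$, binary search for the least $r\in[\bar r]$ such that Test-Cluster$(Q_j,r,\alpha)$ accepts. Samples from $Q_j$ are obtained by rejection sampling. Record every accepted pair $(r,\alpha)$.
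> 4. Let $\mathrm{loss}(\tau)$ be the minimum of $1$ and the values $L^3\alpha+\tau r/\hat\mu$ over the recorded pairs.
>
> Accept if the average of $\mathrm{loss}(\tau)$ over the rounds is at most $\tau s+\varepsilon/4$ for every $\tau=i\eta/s$, $0\le i\le\lceil1/\eta\rceil$.

Fix the partition. By Hoeffding's inequality, w.o.p. all these averages are within $\varepsilon/20$ of their expectations. By Chernoff bounds, w.o.p. every round satisfies
$$\hat\mu=(1\pm\eta)\mu_j\ \text{ if }\mu_j\ge\eta/(8s),\qquad \bar r=0\ \text{ otherwise}.\tag{3}$$

**Query complexity.** Assume part 1 of Theorem 5.2, and consider a round that lands in $Q_j$. Step 2 costs $\tilde O(sk\kappa_j/\eta^3)$ in expectation.

Step 3 makes $\tilde O(1)$ calls to Test-Cluster. They use $\tilde O(\bar rk/\eta)$ samples from $Q_j$, each of expected cost $O(k\kappa_j/\mu_j)$. Since $\mathbf E\bar r\le4s\mu_j/\eta$, the samples cost $\tilde O(sk^2\kappa_j/\eta^2)$. The other queries of step 3 number $\tilde O(kM/\eta^2+sk^2/\eta^2)$.

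Each of these bounds is $\tilde O(s\kappa_j/\varepsilon^6)$. Averaging over $j$, adding step 1 and summing over the rounds gives expected cost $\tilde O(s/\varepsilon^8)$. We stop and reject if the cost exceeds $100$ times this bound. This makes the bound worst-case, and loses at most $0.01$ in the yes case.

**The yes case.** Assume both parts of Theorem 5.2. In a round that lands in $Q_j$ with $j\in I$, (3) gives $\bar r\ge r_j$ and $\alpha_j\hat\mu=O(\eta)\le L\eta$. W.o.p. all calls with accuracy $\alpha_j$ and $r\ge r_j$ accept, so some pair $(r,\alpha_j)$ with $r\le r_j$ is recorded. For $\tau\le2/s$, it follows that
$$\mathbf E\,\mathrm{loss}(\tau)\le O(L^4\eta)+\sum_{j\in I}\Big(L^3\alpha_j\mu_j+\frac{\tau r_j}{1-\eta}\Big)\le\tau s+O(\varepsilon/L).$$
The tester therefore accepts with probability at least $2/3$.

**The no case.** Fix any partition, and suppose that $\mathbf E\,\mathrm{loss}(\tau)\le\tau s+0.3\varepsilon$ at every grid point. If this fails, the tester rejects w.o.p. We construct an $s$-term DNF at relative distance less than $\varepsilon$ from $f$, a contradiction.

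For a DNF $g$, let $e_j(g)=|Q_j\triangle g|/|F|$. Call $g$ an *option* for $j$ if it has no terms or if $e_j(g)\le2L^4\eta$. Let $u=1-\sum_j\mu_j$, and define
$$\Lambda(\tau)=u+\sum_j\ \min_{g\text{ an option for }j}\big(e_j(g)+\tau\,\mathrm{size}(g)\big).$$
This function is nondecreasing, and the empty options show that it is at most $1$.

By Theorem 5.1(2), w.o.p. each recorded pair $(r,\alpha)$ has an $r$-term DNF $g$ with $e_j(g)\le L^3\alpha\mu_j$. By (3) and the condition $\alpha\hat\mu\le L\eta$, this $g$ is an option. Using (3) again, $\mathbf E\,\mathrm{loss}(\tau)\ge\Lambda(\tau)-2\eta$. Rounding $\tau$ up to the grid, or using $\Lambda\le1$ when $\tau>1/s$, we get
$$\Lambda(\tau)\le\tau s+\varepsilon/2\qquad\text{for all }\tau\ge0.$$

Consider the linear program that chooses a distribution over options $g_j$ for each $j$. It minimizes $u+\sum_j\mathbf E\,e_j(g_j)$ subject to $\sum_j\mathbf E\,\mathrm{size}(g_j)\le s$. By duality its value is $\sup_{\tau\ge0}(\Lambda(\tau)-\tau s)\le\varepsilon/2$.

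The program has one equality per piece and one further constraint. So a basic optimal solution picks a single option for every piece except possibly one piece $j$, where it mixes two. In that case the size constraint is tight, so the expected size for $j$ is an integer. We round the mixture as follows.

- If both options have terms, take the one with fewer.
- Otherwise, one option is empty, and the other, $g$, has $r$ terms and weight $q$, with $qr$ an integer. Assign each point of $Q_j\cap g$ to one term containing it, and keep the $qr$ terms that receive the most points. The resulting error is at most $(1-q)\mu_j+e_j(g)$.

In both cases the size does not increase, and the error increases by at most $2L^4\eta$. The disjunction of the chosen DNFs has at most $s$ terms. Its relative distance from $f$ is at most $u+\sum_je_j\le\varepsilon/2+2L^4\eta<\varepsilon$. ∎

## 6 Creating the pieces: Partition and the proof of Theorem 5.2

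### 6.1 The procedure

Draw the schedule that defines $\delta$, and draw independent *centers* $c_1,\dots,c_M\sim\mu$. Let $t_1<t_2<\cdots$ be the arrival times of an independent Poisson process of rate $1$. Put
$$\rho(t)=\frac k4-\frac k{8L}\ln t,\qquad\rho_j=\rho(t_j).$$
The radii $\rho_j$ decrease, and w.o.p. $\rho_1,\dots,\rho_M\in[k/8,3k/8]$. Write $x\approx_jy$ if $\delta(x,y)\le\rho_j$.

Start with $A_0=F$. Call $j$ a *pivot* if $c_j\in A_{j-1}$. If $j$ is a pivot, let $P_j=\{y\in A_{j-1}:y\approx_jc_j\}$, and otherwise let $P_j=\emptyset$. Put $A_j=A_{j-1}\setminus P_j$. These sets are accessed through the following recursion.

> **Locate$(y,j)$.** For $i=1,\dots,j$: evaluate $\delta(y,c_i)$, and if $y\approx_ic_i$, call Locate$(c_i,i-1)$. If that call returns $\bot$, return $i$. If the loop ends, return $\bot$.

By induction, Locate returns $i$ if $y\in P_i$ with $i\le j$, and returns $\bot$ if $y\in A_j$. Let $C_j(y)$ count its evaluations of $\delta$, including those in recursive calls. The pieces are
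$$Q_j=\{y\in P_j:C_{j-1}(y)\le M/\eta\}.$$

### 6.2 The cost of access

This subsection applies to every $f$. We fix the schedule and the radii. Below, $y,z\sim\mu$ are independent of each other and of the centers. Since the $P_j$ are disjoint,
$$\sum_{j\le M}\Pr[y,z\in A_{j-1},\ y\approx_jz]=\sum_{j\le M}\mathbf E\,\mu(P_j)\le1.\tag{4}$$

**Lemma 6.1.** *For $0\le j<M$, the quantity $\Psi_j=\mathbf E\big[C_j(y)\,\mathbf 1[z\in A_j,\ y\approx_{j+1}z]\big]$ is at most $1$. Moreover, $\mathbf E\,C_M(y)\le2M$.*

*Proof.* Abbreviate $C=C_{j-1}$, $A=A_{j-1}$, $c=c_j$, and write $\approx$ for $\approx_j$. Then
$$C_j(y)=C(y)+\mathbf 1[y\in A]\big(1+\mathbf 1[y\approx c]\,C(c)\big),\tag{5}$$
$$\mathbf 1[z\in A_j]=\mathbf 1[z\in A]-\mathbf 1[z,c\in A,\ z\approx c].$$
Multiply these identities, using only $\mathbf 1[z\in A_j]\le\mathbf 1[z\in A]$ for the second summand of (5). Since $y\approx_{j+1}z$ implies $y\approx z$, we get
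$$\begin{aligned}\Psi_j\le\Psi_{j-1}&+\Pr[y,z\in A,\ y\approx z]\\&-\mathbf E\big[C(y)\mathbf 1[z,c\in A,\ y\approx z,\ z\approx c]\big]\\&+\mathbf E\big[C(c)\mathbf 1[y,z\in A,\ c\approx y,\ y\approx z]\big].\end{aligned}$$
The points $y,z,c$ are i.i.d. and independent of $(C,A)$, so the last two terms cancel. As $\Psi_0=0$, (4) gives $\Psi_j\le1$. Taking expectations in (5) now gives $\mathbf EC_j(y)\le\mathbf EC_{j-1}(y)+1+\Psi_{j-1}$. ∎

**Lemma 6.2.** *W.o.p. $\mu(P_j)\le L/j$ for all $j\le M$.*

*Proof.* Let $j>L$ and fix $c_j$. Suppose that $\mu(P_j)>L/j$. For every $i<j$, the set $\{y\in A_{i-1}:y\approx_jc_j\}$ then has measure greater than $L/j$. The center $c_i$ must have missed this set, since otherwise it would have removed $c_j$. The probability of this for all $i<j$ is at most $(1-L/j)^{j-1}\le e^{-L/2}$. ∎

*Proof of Theorem 5.2(1).* If $Q_j$ is nonempty, then $j$ is a pivot. To test whether $y\in Q_j$, first check that $f(y)=1$ and $y\approx_jc_j$. Only if both hold, check that Locate$(y,j-1)$ returns $\bot$ within $M/\eta$ evaluations. This has the stated costs, with
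$$\kappa_j=1+\mathbf 1[c_j\in A_{j-1}]\ \mathbf E_y\big[\mathbf 1[y\approx_jc_j]\,C_{j-1}(y)\big].$$
By Lemma 6.1, $\mathbf E\kappa_j=1+\Psi_{j-1}\le2$. By Lemma 6.2, w.o.p. $\sum_j\mu_j\kappa_j\le\sum_j(L/j)\kappa_j$, and the right side has expectation $O(L^2)$.

The piece of $x$ is found by running Locate$(x,M)$ and counting evaluations. By Markov's inequality, all of part 1 holds with probability at least $0.95$. ∎

### 6.3 Analyzing Partition in the yes case

Call $x\in F$ *cut* if, for some $j\le M$, we have $x,c_j\in A_{j-1}$ and $|\delta(x,c_j)-\rho_j|\le4\gamma$.

**Lemma 6.3.** *Every $x\in F$ is cut with probability $O(\eta)$.*

*Proof.* Fix the schedule. Think of $c_j$ as arriving at time $t_j$, and continue the process forever. For $c\in F$, let $p_c(t)$ be the probability that neither $x$ nor $c$ is removed before time $t$. This is nonincreasing in $t$.

Define $\theta_c$ by $\rho(\theta_c)=\delta(x,c)$, and let $\beta=32L\gamma/k=O(\eta)$. An arrival of $c$ at time $t$, when both points are still present, removes $x$ exactly when $t\le\theta_c$. It cuts $x$ exactly when $t\in[\theta_ce^{-\beta},\theta_ce^\beta]$.

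Arrivals have rate $1$ and are independent of the past. As $x$ is removed at most once, $\mathbf E_{c\sim\mu}\int_0^{\theta_c}p_c(t)\,dt\le1$. By monotonicity of $p_c$, the expected number of arrivals that cut $x$ is
$$\mathbf E_c\int_{\theta_ce^{-\beta}}^{\theta_ce^{\beta}}p_c(t)\,dt\le(e^{2\beta}-1)\,\mathbf E_c\int_0^{\theta_ce^{-\beta}}p_c(t)\,dt=O(\eta).\qquad∎$$

**Lemma 6.4.** *If $f$ is an $s$-term DNF, then $\mathbf E\,\mu(A_M)=O(\eta)$.*

*Proof.* Each summand in (4) is at least $\Pr[y,z\in A_M,\ y\approx_Mz]$, so this probability is at most $1/M$. By Lemma 4.3, the event that $T_y=T_z$ but $y\not\approx_Mz$ is negligible. By Cauchy–Schwarz over the $s$ possible values of $T_y$,
$$\mathbf E[\mu(A_M)^2]\le s\Pr[y,z\in A_M,\ T_y=T_z]\le2s/M\le2\eta^2.\qquad∎$$

*Proof of Theorem 5.2(2).* Call $x\in F$ *regular* if it is typical and $|\delta(x,c_j)-\Delta(T_x,T_{c_j})|\le\gamma$ for all $j$. By Lemmas 4.1 and 4.3 and Markov's inequality, w.o.p. the irregular points have negligible measure.

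Let $Z$ consist of the points of $F$ that are irregular, are cut, have $C_M(x)>M/\eta$, or have $|T_x|-|\mathrm{sens}(x)|>k$. Lemmas 4.2, 6.1, 6.3 and 6.4 give $\mathbf E[\mu(Z)+\mu(A_M)]=O(\eta)$. So with probability at least $0.95$, we have $\mu(Z)+\mu(A_M)=O(\eta)$, the irregular points have negligible measure, and all radii lie in $[k/8,3k/8]$. Assume this.

For a pivot $j$, let $\mathcal G_j$ be the family of terms $T$ of $f$ such that
$$\Delta(T,T_{c_j})\le\rho_j-2\gamma,\qquad\Delta(T,T_{c_i})>\rho_i+2\gamma\ \text{ for all pivots }i<j.$$
These families are disjoint. Let $r_j=|\mathcal G_j|$, and let $G_j$ be the union of $\mathcal G_j$. By (2), we have three facts.

- If a regular $x$ satisfies $T\in\mathcal G_j$, then $d(T,T_x)\le9L\le\gamma$. Thus $\delta(x,c_i)=\Delta(T,T_{c_i})\pm2\gamma$ for all $i$, and so $x\in P_j$.
- If $x\in P_j\setminus Z$ and $d(T,T_x)\le\gamma$, the same estimate holds. Since $x$ is not cut, $T\in\mathcal G_j$. So $x$ is safe and lies in $Q_j\cap G_j$.
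- If $T\in\mathcal G_j$, or $T=T_x$ for a regular $x\in P_j$, then $\Delta(T,T_{c_j})\le3k/8+\gamma\le k/2$. Hence $d(T,T_{c_j})\le6k$.

For nonempty $P_j$, put $u_j=\mu(P_j\cap Z)/\mu(P_j)$. Let $\alpha_j$ be the least of $\eta,2\eta,4\eta,\dots$ that is at least $2u_j+\eta$. Then $\sum_j\alpha_j\mu(P_j)=O(\eta)$.

Let $I$ consist of those $j$ with $\alpha_j\le L^{-4}$ and $r_j\le s\mu(P_j)/\eta$. The sets $P_j$ that fail the first condition have total measure $O(L^4\eta)$. Those that fail the second have total measure at most $\eta$, since $\sum r_j\le s$. As $P_j\setminus Z\subseteq Q_j$, the three displayed bounds of the theorem follow.

For $j\in I$, we have $u_j\le1/2$. Hence $r_j\ge1$ and $\mu_j\ge\mu(P_j)/2\ge r_j\eta/(2s)$. Every point of $Q_j\triangle G_j$ is irregular or lies in $P_j\cap Z$, so $\mathrm{rd}(Q_j,G_j)\le\alpha_j$. At most a $2u_j$ fraction of $Q_j$ is unsafe. Thus $Q_j$ is an $(r_j,\alpha_j)$-cluster with $T^*=T_{c_j}$. ∎

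## 7 Testing clusters

Test-Cluster first learns a description of $P$ and then checks it. The description is a *sketch*, which consists of:

- a family $J$ of at most $7ks$ disjoint subsets of $[n]$, called *buckets*;
- for each $B\in J$, a function $f_B$ on $\{0,1\}^B$, obtained from $f$ by fixing all other coordinates;
- a satisfiable DNF $h$ on $\{0,1\}^J$ with at most $r$ terms.

Suppose that each $f_B$ is within uniform distance $1/10$ of a literal $\ell_B$, which is then unique. We define $\mathrm{code}(x)=(\ell_B(x))_{B\in J}$ and $\tilde h=h\circ\mathrm{code}$. The function $\tilde h$ is an $r$-term DNF on $\{0,1\}^n$.

A sketch is *accurate* if every $f_B$ is a literal, and $\mathrm{rd}(P,H\wedge\tilde h)=O(L\alpha)$ for some term $H$ with no variable in a bucket of $J$. The implied constant is absolute.

**Theorem 7.1.** *The procedure Learn uses $\tilde O(rk/\eta)$ samples from $P$ and $\tilde O(sk^2/\eta^2)$ calls to $\mathrm{MQ}(f)$. It returns a sketch or gives up. If $f$ is an $s$-term DNF and $P$ is an $(r,\alpha)$-cluster, it returns an accurate sketch with probability at least $0.9$.*

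**Theorem 7.2.** *The procedure Check uses $O(1/\eta)$ samples from $P$ and membership tests for $P$, and $\tilde O(sk/\eta)$ calls to $\mathrm{MQ}(f)$. It accepts an accurate sketch with probability at least $0.9$. If $\mathrm{rd}(P,g)>L^3\alpha$ for all $r$-term DNFs $g$, it rejects every sketch with probability at least $0.8$.*

*Proof of Theorem 5.1.* Run Learn followed by Check, rejecting if Learn gives up. The answer is correct with probability at least $0.8$ in both cases. Test-Cluster returns the majority of $L$ independent runs. ∎

## 8 The Learn algorithm

This section proves Theorem 7.1. Put $m=\lceil rkL/\alpha\rceil$. Learn gives up if $|J|$ exceeds $7ks$ or if it exceeds its query budget. So we need only analyze the yes case. Let $\mathcal G,G,T^*$ be as in Definition 4.4.

Let $\mathcal N\supseteq\mathcal G$ be the family of terms of $f$ within distance $7k$ of $T^*$. Let $W$ be the set of variables that occur in $T\triangle T^*$ for some $T\in\mathcal N$. Define $W_{\mathcal G}$ in the same way from $\mathcal G$. Then $|W|\le7ks$ and $|W_{\mathcal G}|\le6kr$.

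### 8.1 Phase 1: Forming buckets

> Draw $a\sim P$ and $m$ further samples. Let $V$ be the set of coordinates on which these $m+1$ points do not all agree. Give every coordinate an independent uniform color in $[2^L]$. The buckets are the color classes of $V$.

Since $\mu(P)\ge\eta/(2s)$, a negligible event under $\mu$ remains negligible for $x\sim P$. So w.o.p. the variables of $W$ have distinct colors, and every sample $x$ drawn by Learn has the following property:

(∗) The point $x$ is typical, and $d(T_x,T^*)\le6k$. Every term not close to $x$ is violated by $x$ on $L$ variables of distinct colors.

In particular, all terms close to $x$ belong to $\mathcal N$. All samples agree on the variables of $T^*$ outside $W$. Hence every variable in $V$ that occurs in $\mathcal N$ lies in $W$, and **each bucket contains at most one variable occurring in $\mathcal N$**.

Let $H$ be the term that fixes, to its value in $a$, each variable outside $V$ that occurs in $T^*$ or lies in $W_{\mathcal G}$. These include all variables of $\mathcal G$ outside $V$. So $G\cap H=H\wedge g$, where $g$ is $G$ with the coordinates outside $V$ fixed as in $a$.

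**Lemma 8.1.** *With probability at least $0.98$, $a$ is safe and $\mathrm{rd}(P,H\wedge g)=O(\alpha)$.*

*Proof.* Let $\xi$ be the probability that a fresh sample differs from $a$ on $W_{\mathcal G}\setminus V$. Among $m+1$ samples, at most $|W_{\mathcal G}|$ can be the only one to differ from $a$ at some variable of $W_{\mathcal G}$. By exchangeability, $\mathbf E\xi\le6kr/(m+1)\le\alpha$.

The point $a$ is safe with probability at least $1-\alpha$. In that case $a\in G$, so all points of $G$ agree with $a$ on the variables of $T^*$ outside $W_{\mathcal G}$. Then $\Pr_{x\sim P}[x\in G\setminus H]\le\xi$. Apply Markov's inequality and $\mathrm{rd}(P,G)\le\alpha$. ∎

### 8.2 Phase 2: Finding relevant buckets

This phase uses the binary search familiar from junta testing [Bla09]. Write $x^w$ for $x$ with every bucket outside the current family $J$ overwritten by $w$.

> Start with $J=\emptyset$. Choose $t\sim\{0,\dots,m-1\}$ and perform $t$ trials.
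>
> In a trial, draw $x\sim P$ and $w\sim\{0,1\}^n$, and repeat the following while $f(x^w)=0$. Binary search, over the buckets outside $J$, for two hybrids of $x$ and $x^w$ that differ in one bucket $B$ and have different values of $f$. Add $B$ to $J$. Obtain $f_B$ by fixing the other coordinates as in these hybrids.

Each search costs $O(L)$ queries.

**Lemma 8.2.** *With probability at least $0.98$, each $f_B$ is a literal of a variable $i_B\in W$, so that $|J|\le7ks$, and the final family $J$ satisfies $\Pr_{x\sim P,w}[x^w\notin G]=O(\alpha)$.*

*Proof.* Imagine performing all $m$ trials. By (∗), w.o.p. in each trial, every term not close to $x$ is violated by both $x$ and $w$ on two variables of different colors. Such a term is false on $\mathrm{Cube}(x,w)$, even if one bucket is then changed arbitrarily. So $f_B$ is a restriction of the disjunction of the terms close to $x$. It is nonconstant and depends on at most one variable, so it is a literal. If $x$ is safe, its variable $i_B$ occurs in $\mathcal G$.

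Call a trial safe if its $x$ is safe. At the end of a safe trial, $x^w\in G$. Consider a variable of $T^*$ in $V\setminus W_{\mathcal G}$. Its literal occurs in every term of $\mathcal G$. So if $w$ violates that literal, its bucket is in $J$ at the end of the trial.

There are at most $|W|$ such variables, so w.o.p. all their buckets are in $J$ after $L$ safe trials. A later safe trial can enlarge $J$ only by finding a variable of $W_{\mathcal G}$. Hence w.o.p. at most $L+6kr$ safe trials enlarge $J$.

Since $t$ is uniform, trial $t+1$ is safe and enlarges $J$ with probability $O(\alpha)$. By Markov's inequality, with probability at least $0.99$ the final $J$ satisfies $\Pr_{x,w}[x\text{ safe},\ f(x^w)=0]=O(\alpha)$. For safe typical $x$, Lemma 4.1 shows that w.o.p. $f(x^w)=1$ implies $x^w\in G$. The remaining $x$ have probability $O(\alpha)$. ∎

From now on, fix an outcome of Phases 1 and 2 with all the properties above. Each bit of $\mathrm{code}(x)$ can now be *read* with one query to $f_B$. For $T\in\mathcal N$, let $T^J$ be the term on $\{0,1\}^J$ that expresses the literals of $T$ on the variables $i_B$.

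By Lemmas 8.1 and 8.2, $\Pr_{x\sim H\wedge g,\,w}[x^w\notin H\wedge g]=O(\alpha)$. By Fact 3.1, some fixing of the buckets outside $J$ in $g$ changes $H\wedge g$ by relative distance $O(\alpha)$. This gives a DNF $h^*$, whose terms are among the $T^J$ with $T\in\mathcal G$, such that
$$\mathrm{rd}(P,H\wedge\tilde h^*)=O(\alpha).\tag{6}$$

### 8.3 Phase 3: Producing explicit samples

Many variables may be shared by almost all terms of the cluster. The random walk cannot overwrite these, so we treat them separately.

Learn reads $\mathrm{code}(a)$ and finds the set $J_0$ of buckets $B\in J$ such that flipping all of $B$ in $a$ makes $f$ zero. By (∗), only terms of $\mathcal N$ can be satisfied after one bucket of $a$ is changed. So $B\in J_0$ exactly when $i_B\in\mathrm{sens}(a)$.

Let $T^\circ$ be the term on $\{0,1\}^J$ that fixes the coordinates in $J_0$ as in $\mathrm{code}(a)$. Since $a$ is safe,
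$$d(T^J,T^\circ)\le d(T,T_a)+k\le14k\qquad\text{for all }T\in\mathcal N.\tag{7}$$

> Draw $w^1,\dots,w^L\sim\{0,1\}^n$ and read their codes. Then perform $m$ runs, which are independent apart from sharing these strings. A run is as follows.
>
> 1. Draw $x\sim P$ and start at $x$.
> 2. For $i=1,\dots,L$: obtain $w$ from $w^i$ by flipping each bucket of $J$ independently with probability $1/2$, so that $\mathrm{code}(w)$ is known. Sweep toward $w$, using a fresh $28k$-schedule whose units are the buckets of $J\setminus J_0$.
> 3. Read the final point on those buckets of $J\setminus J_0$ that were never in an accepted block. Its other code bits on $J\setminus J_0$ are already known.
> 4. Repeat $48kL$ times: choose $S\subseteq J_0$ by including each bucket with probability $1/(24k)$, and query $a$ with $S$ overwritten by $x$. If the answer is $0$, binary search over hybrids for a bucket at which the value changes, and read $x$ on that bucket. On the buckets of $J_0$ that are never read, use the bits of $\mathrm{code}(a)$.
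> 5. Output the resulting vector in $\{0,1\}^J$.

**Lemma 8.3.** *W.o.p., every term satisfied by a point visited or queried in step 2 is within distance $9L^2\le\gamma$ of $T_x$. In particular it belongs to $\mathcal N$.*

*Proof.* Consider one run, without conditioning on the strings $w^i$. Its $L$ targets $w$ are independent uniform strings. Fix the schedules. The blocks of a sweep are disjoint, so every step proposes fresh uniform values for its block, and accepts exactly when the result lies in $F$. This is a symmetric Markov kernel on $F$, so it preserves $\mu$.

The initial distribution is pointwise at most $\mu/\mu(P)$, and hence so is the distribution at every later time. So w.o.p. each sweep starts at a typical point $z$. By Lemma 4.1, w.o.p. every term met during that sweep is within distance $9L$ of $T_z$. Sum over the $L$ sweeps. ∎

**Lemma 8.4.** *A run makes $\tilde O(k)$ queries in expectation, and w.o.p. it outputs the code of its final point.*

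*Proof.* Steps 2 and 4 make $\tilde O(k)$ queries. To bound step 3, let $U$ be the set of buckets of $J\setminus J_0$ not yet accepted at the start of a sweep. Let $U'$ be the same set after the sweep, and put $k'=28k$.

Condition on the past at step $b$ of the sweep. Each bucket not in an earlier block of this sweep joins $S_b$ independently, with a probability between $1/(2k')$ and $1/k'$. By Lemma 8.3 and (7), except on a negligible event, the current point satisfies a term that meets at most $14k$ buckets of $J\setminus J_0$. With probability at least $1/2$ the block avoids all of them, and then it is accepted.

So each other available bucket of $U$ is accepted at this step with probability at least $1/(4k')$. In expectation at least $|U|/2$ buckets of $U$ are available. Summing over $b$ gives, up to a negligible term,
$$\mathbf E|U'|\le\mathbf E|U|-\tfrac14\big(\tfrac12\mathbf E|U|-14k\big).$$
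After $L$ sweeps, the expected number of buckets left is at most $(7/8)^L\cdot7ks+28k+1=O(k)$.

It remains to check step 4. The final point equals $x$ on the buckets of $J_0$. Call $B\in J_0$ *different* if $x_{i_B}\ne a_{i_B}$. Each different bucket gives a literal of $T_a\setminus T_x$, so there are at most $12k$ of them. A given one is the only different bucket in $S$ with probability at least $1/(48k)$. So w.o.p. this happens for each of them in some repetition.

By (∗) for $a$, w.o.p. no chosen $S$ contains all the violated variables of a term that is not close to $a$. Only terms of $\mathcal N$ therefore matter in step 4. If $B$ is the only different bucket in $S$, these terms treat each hybrid as $a$, or as $a$ with $i_B$ flipped. The value of $f$ is then $0$ exactly when $B$ has been overwritten, and the search finds $B$. ∎

**Lemma 8.5.** *The outputs $y^1,\dots,y^m$ can be coupled with independent vectors $\bar y^1,\dots,\bar y^m$, each distributed as the code of a uniform point of $G$, so that $\Pr[y^i\ne\bar y^i]=O(\alpha)$ for every $i$.*

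*Proof.* Pair each run with an *ideal run*. It uses the same schedules and targets, starts at a uniform point of $G$, and accepts a block exactly when the result lies in $G$. Let $\bar y^i$ be the code of its final point.

Couple the two starting points, independently across runs, so that they agree with probability $1-O(\alpha)$. If they agree and are safe, Lemma 8.3 shows that w.o.p. $f$ and $G$ agree on all queries of step 2. By Lemma 8.4, $\Pr[y^i\ne\bar y^i]=O(\alpha)$.

Now condition on $w^1,\dots,w^L$. The ideal runs become independent. Membership in $G$ depends on a bucket $B\in J$ only through its code bit. Because of the random flips, the proposed code bits are still fresh and uniform.

Project each point onto its code and its coordinates outside the buckets of $J$. Each ideal step is a symmetric kernel on the projection of $G$, and the projected starting point is uniform. So $\bar y^i$ has the stated distribution for every value of $w^1,\dots,w^L$. The $\bar y^i$ are therefore independent without the conditioning as well. ∎

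### 8.4 Phase 4: Choosing a hypothesis

Let $\mathcal H$ be the class of DNFs on $\{0,1\}^J$ with at most $r$ terms, each within distance $14k$ of $T^\circ$. Then $\ln|\mathcal H|=O(rkL)$, and $h^*\in\mathcal H$ by (7).

> Among the $h\in\mathcal H$ that are false on at most $L\alpha m$ of $y^1,\dots,y^m$, return one with the fewest satisfying assignments. Give up if there is none.

*Proof of Theorem 7.1.* Let $\nu$ be the distribution of the $\bar y^i$. By (6), it is within total variation distance $O(\alpha)$ of the uniform distribution on $h^*$. By Markov's inequality, with probability at least $0.98$, only $O(\alpha m)$ indices have $y^i\ne\bar y^i$ or $h^*(\bar y^i)=0$. Then $h^*$ is eligible.

Suppose that $h\in\mathcal H$ is false with probability more than $4L\alpha$ under $\nu$. It is false on more than $2L\alpha m$ of the $\bar y^i$, except with probability $e^{-L\alpha m/2}\le e^{-rkL^2/2}$. This allows a union bound over $\mathcal H$, so outside a further negligible event no such $h$ is eligible.

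The returned $h$ thus misses an $O(L\alpha)$ fraction of the points of $h^*$, and has no more satisfying assignments than $h^*$. As sets of points, $|h\triangle h^*|\le2|h^*\setminus h|$, so $\mathrm{rd}(h^*,h)=O(L\alpha)$. With (6), this shows that the sketch is accurate.

Learn draws $O(m)$ samples. Its expected number of queries is $\tilde O(ks+mk)=\tilde O(sk^2/\eta^2)$, and we set its budget to $100$ times this bound. The failure probabilities add up to less than $0.1$. ∎

## 9 Consistency Checking

This section proves Theorem 7.2. Check first tests that every $f_B$ is a literal, and rejects if a test fails. We may therefore assume that each $f_B$ is within distance $1/10$ of a literal $\ell_B$.

For any $z$ and independent uniform $v,v'$, the value $f_B(v)\oplus f_B(v')\oplus f_B(z\oplus v\oplus v')$ equals $\ell_B(z)$ with probability at least $0.7$. By taking majorities, the code of any point can be computed w.o.p. with $O(L|J|)$ queries. We analyze Check with exact codes, which changes its behavior with negligible probability.

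For $y\in\{0,1\}^J$, let $x[y]$ be $x$ with every bucket $B\in J$ flipped for which $\mathrm{code}(x)_B\ne y_B$. The sets $\{x[y]:y\in\{0,1\}^J\}$ partition the cube. We call them *orbits*. Each orbit has exactly one point with each code.

> 1. Repeat $\lceil1/(L^2\alpha)\rceil$ times: draw $x\sim P$ and $y\sim h$, and reject if $\tilde h(x)=0$ or $x[y]\notin P$.
> 2. Draw $y^*\sim h$, and let $\Gamma=\{x:x[y^*]\in P\}$.
> 3. Run ConjTest on $\Gamma$ with parameter $L^3\alpha/2$, and return its answer. Answer its membership queries using the definition of $\Gamma$. Answer each request for a sample with $x[y]$, for fresh $x\sim P$ and $y\sim\{0,1\}^J$.

The resource bounds are immediate. Let $\zeta$ be the probability that one iteration of step 1 rejects. Apply Fact 3.1 to $P\cap\tilde h$, viewed as a set of pairs (orbit, code in $h$), and count $P\setminus\tilde h$ separately. This gives
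$$\mathbf E_{y^*}\,\mathrm{rd}(P,\Gamma\wedge\tilde h)\le2\zeta.\tag{8}$$

We use two more observations. Let $D\neq\emptyset$ and $D'$ be unions of orbits. Then $\mathrm{rd}(D\wedge\tilde h,D'\wedge\tilde h)=\mathrm{rd}(D,D')$. Also, if $\mathrm{rd}(P,D\wedge\tilde h)\le\theta$, each sample supplied in step 3 is within total variation distance $O(\theta)$ of uniform on $D$. Note that $\Gamma$ is a union of orbits.

### 9.1 The yes case

Let $\mathrm{rd}(P,H\wedge\tilde h)=O(L\alpha)$, where $H$ has no variable in a bucket of $J$. Then $H$ is a union of orbits. For $x\sim H\wedge\tilde h$ and $y\sim h$, the point $x[y]$ is uniform in $H\wedge\tilde h$. So $\zeta=O(L\alpha)$, and step 1 rejects with probability $O(1/L)$.

By (8), with probability at least $0.99$ we have $\mathrm{rd}(P,\Gamma\wedge\tilde h)=O(L\alpha)$, and hence $\mathrm{rd}(H,\Gamma)=O(L\alpha)$. ConjTest makes $O(1/(L^3\alpha))$ calls. Replacing its samples by uniform points of $H$ therefore changes its acceptance probability by $O(L^{-2})$.

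After this replacement each query is uniform in $H$, so all queries lie in $\Gamma$ except with probability $O(L^{-2})$. Check accepts with probability at least $0.9$.

### 9.2 The no case

If $\zeta>5L^2\alpha$, step 1 rejects with probability at least $0.99$. Otherwise, by (8), with probability at least $0.99$ we have $\mathrm{rd}(P,\Gamma\wedge\tilde h)=O(L^2\alpha)$. Assume this.

Suppose that some conjunction $H$ has $\mathrm{rd}(\Gamma,H)\le L^3\alpha/2$. If $H$ had a variable in a bucket $B\in J$, then flipping $B$ would map $\Gamma\cap H$ injectively into $\Gamma\setminus H$. This would give $\mathrm{rd}(\Gamma,H)\ge1/2$, whereas $L^3\alpha\le1/L$. So $H$ is a union of orbits, and
$$\mathrm{rd}(P,H\wedge\tilde h)\le O(L^2\alpha)+\big(1+O(L^2\alpha)\big)L^3\alpha/2\le L^3\alpha.$$
This is impossible, because $H\wedge\tilde h$ is an $r$-term DNF.

Thus $\Gamma$ is $(L^3\alpha/2)$-far from every conjunction. The samples supplied in step 3 are jointly within total variation distance $O(1/L)$ of independent uniform samples from $\Gamma$. So ConjTest rejects with probability at least $0.9-O(1/L)$. This proves Theorem 7.2 and completes the proof of Theorem 1.1. ∎

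## Appendix A. Linearly many queries are necessary

**Proposition A.1.** *There is a constant $\varepsilon_0>0$ such that, for all large $s$ and all $n\ge4s$, every $\varepsilon_0$-relative-error tester for $s$-term DNFs makes $\Omega(s)$ queries.*

We feed the hard linear systems of Bogdanov, Obata and Trevisan [BOT02] into a reduction from set cover to DNF minimization, in the style of [AHM+08].

*Proof.* Let $N$ be the largest multiple of $3$ with $2^{98}N\le s$.

**The linear system.** Take $8N$ equations over $\mathbb F_2$ and three groups of $N/3$ unknowns. For each group independently, distribute the equations uniformly at random among its unknowns, $24$ to each. Every equation then has three unknowns.

If $t$ rows sum to zero, they use at most $t/2$ unknowns in each group. Exposing the rows one at a time shows that this has probability at most $2^t(3t/N)^{t/2}$ per group. For a small constant $c>0$,
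$$\sum_{1\le t\le cN}\binom{8N}t(12t/N)^{3t/2}<1.$$
So we can fix a matrix $A$ in which any $cN$ rows are linearly independent.

An algorithm that reads at most $cN$ entries of $b$ sees the same distribution whether $b$ is uniform or $b=A\sigma$ for a uniform $\sigma$. For uniform $b$, Hoeffding's inequality shows that, except with probability $(2/e)^N$, every assignment violates at least $2N$ equations.

**The function.** Create an *element* for each unknown $v$, and one for each pair $(e,\pi)$, where $\pi$ assigns values to the three unknowns of equation $e$. For $\beta\in\{0,1\}$, let
$$S_{v,\beta}=\{v\}\cup\{(e,\pi):v\in e,\ \pi_v\ne\beta\}.$$
This set has $97$ elements. Let $K$ be the family of all subsets of the sets $S_{v,\beta}$. Add singletons of new dummy elements to $K$ until $|K|=s+32N$.

The *required* elements are the unknowns and the pairs $(e,\pi)$ in which $\pi$ violates equation $e$ of $A\sigma=b$. There are $33N$ of them. A set $Y\in K$ is *optional* unless it is the singleton of a required element. So there are $s-N$ optional sets.

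Identify points of the cube with subsets of $[n]$. Reserve a *private* coordinate $p_Y$ for each $Y\in K$, and let the elements be distinct non-private coordinates. Define
$$F_b=K\cup\{Y\cup\{p_Y\}:Y\text{ optional}\}.$$
This is a fixed set together with, for each $e$, four points determined by $b_e$. So each call to MQ or SAMP can be simulated by reading at most one entry of $b$.

**The yes case.** Let $b=A\sigma$. Use the $s-N$ edges $\{Y,Y\cup\{p_Y\}\}$ with $Y$ optional, and the $N$ subcubes formed by all subsets of $S_{v,\sigma_v}$. The sets $S_{v,\sigma_v}$ contain every required element, so these $s$ terms have union $F_b$.

**The no case.** Suppose that every assignment violates at least $2N$ equations. Let $g$ be an $s$-term DNF that differs from $F_b$ at $D$ points.

For all but $D$ optional sets $Y$, the two functions agree on all points whose only private coordinate is $p_Y$. For such a $Y$, a term containing $Y\cup\{p_Y\}$ must fix the non-private part to $Y$. These terms are distinct and contain no required singleton. So at most $N+D$ terms contain required singletons.

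Mark each element that belongs to a point of disagreement of size at most $98$. At most $98D$ elements are marked, and $g$ contains the singleton of each unmarked required element.

Let $Y$ be the set of unmarked required elements whose singletons lie in a given term. That term contains all nonempty subsets of $Y$. If $Y\notin K$, one of these subsets has size at most $98$ and lies outside $K$. It would be a point of disagreement, which is impossible as its elements are unmarked. So $Y$ lies inside some $S_{v,\beta}$.

Hence at most $N+D$ of the sets $S_{v,\beta}$ cover all unmarked required elements. At most $98D$ unknowns have neither of their sets chosen, so at most $99D$ have both. Put $\sigma_v=\beta$ when only $S_{v,\beta}$ is chosen, and set the other unknowns arbitrarily.

If $\sigma$ violates $e$, the required element $(e,\sigma|_e)$ lies in no set $S_{v,\sigma_v}$. So either this element is marked, or $e$ has an unknown with both sets chosen. Therefore $2N\le98D+24\cdot99D$.

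Since $|F_b|\le2|K|=O(N)$, the function $F_b$ is at constant relative distance from every $s$-term DNF. A tester must distinguish the two distributions of $b$, so it makes more than $cN=\Omega(s)$ queries. ∎
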